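# Odd Flow Inequalities for Pup Matching: A Short Facet Proof for Integer Flows and a Correction for Binary Flows

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Bossert and Magnanti that, in a strongly connected network, the odd flow inequality at a node of odd net demand defines a facet when the node and its neighbors form a clique. Like theirs, the proof uses nonnegative integer flows. It replaces the clique condition by a weaker one, which is also necessary: deleting the node must leave the underlying undirected graph connected. Bossert and Magnanti's printed formulation has binary flows, and under that reading their statement has exceptions. Assuming strong connectivity and a clique with arcs in both directions, we determine all the exceptions and prove the statement in every other case.

## 1 Introduction

A cab can tow two of the short trailers known as pups for about the price of towing one. Pup Matching asks for pup routes and cab assignments that make the best use of this economy. Its linear programming relaxation overlooks a basic source of waste. For example, suppose that three pups start at a terminal and none ends there. The relaxation can dispatch one and a half cabs. In practice, some cab entering or leaving the terminal has an empty position, however many other pups pass through. The *odd flow inequality* requires this empty position.

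Bossert and Magnanti [3] used these inequalities in a branch and bound method. Their main polyhedral result (Theorem 6, restated as Theorem 7) asserts that the inequality defines a facet if the network is strongly connected and the terminal and its neighbors form a clique. Their proof constructs seven solutions, normalizes an unknown equation along a directed spanning tree, and calculates its flow coefficients separately for three classes of arcs. Steps (d) and (e) of that proof add two units of a single commodity around a cycle. The argument therefore concerns general integer flows, although constraint (5) of [3] declares the flows binary. We treat both readings.

Chopra, Gilboa, and Sastry [4] introduced a larger family of cut inequalities that contains the odd flow inequalities. Atamtürk [1] analyzed this family on cutset polyhedra. Raack, Koster, Orlowski, and Wessäly [8] gave facet conditions for cutset polyhedra, together with a theorem lifting such facets to the whole network when both sides of the cut are (strongly) connected. See [2] for a survey. That approach concerns continuous flows and has two stages, a facet proof on the cut and a lifting argument. We need neither stage.

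Edmonds and Johnson [5] developed the theory of parity constraints on cuts for the Chinese postman problem, and Grötschel and Win [6] used odd cut inequalities for the windy postman problem. We borrow two standard devices from this area: changing parities around a cycle, and preserving them by adding 2 to a variable. Connectivity of the sides of a cut is also a familiar facet condition there.

Our simplification comes from using the spare capacities as variables in place of the cab counts. The flows then interact with the other variables only through parity. Once the flows are large, we can add twice the difference of *any* two feasible flows without leaving the face. This one move replaces the spanning tree and all the calculations of flow coefficients.

Section 2 sets up the models and the change of variables. Section 3 proves the theorem for integer flows and states its corrected form for binary flows. Section 4 concludes. The appendix proves the binary result and is not used in the short proof.

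## 2 Formulation and Notation

### 2.1 Integer and Binary Flow Models

Let $G=(N,A)$ be a strongly connected directed graph without loops or parallel arcs. Pup $k\in\{1,\dots,K\}$ has origin $O^k$ and destination $D^k\ne O^k$. A solution consists of flows $f=(f^1,\dots,f^K)$ and integer cab counts $z$ such that

$$
f^k \text{ is a flow of value 1 from } O^k \text{ to } D^k \quad (k\le K),\qquad \sum_k f^k_a\le 2z_a\quad(a\in A).
$$

In the *integer model*, each $f_a^k$ is a nonnegative integer. In the *binary model*, each $f_a^k$ is 0 or 1. As in [3], flows may contain cycles. The word *facet* refers to the convex hull of the feasible solutions of the model in question.

Throughout, $i$ is a node whose net demand is odd, and $A_i$ is the set of arcs entering or leaving $i$. The odd flow inequality is

$$
\sum_{a\in A_i}z_a-\frac12\sum_k\sum_{a\in A_i}f^k_a\ \ge\ \frac12. \tag{1}
$$

### 2.2 Spare Capacity Variables

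Replace $z_a$ by the *spare capacity* $s_a=2z_a-\sum_k f_a^k$. This is an invertible linear change of variables, so it preserves facets. The conditions on $z$ become

$$
s_a\in\mathbb Z_{\ge0},\qquad s_a\equiv\sum_k f_a^k \pmod 2\qquad(a\in A). \tag{2}
$$

Writing $s(B)=\sum_{a\in B}s_a$, we see that (1) becomes $s(A_i)\ge1$. A feasible solution $(f,s)$ is *tight* if $s(A_i)=1$.

**Proposition 1** ([3]) *In both models, inequality (1) is valid, and some feasible solution is not tight.*

**Proof.** By (2), $s(A_i)$ has the parity of inflow plus outflow at $i$. This is also the parity of inflow minus outflow, which is odd. Hence $s(A_i)\ge1$. Adding 2 to any $s_a$ preserves feasibility, which gives the second claim. □

We use the usual indirect test for facets (see [7]). Provided a tight solution exists, (1) defines a facet exactly when, for every equation

$$
\alpha s+\gamma f=\delta \tag{3}
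$$

satisfied by all tight solutions, the function $\alpha s+\gamma f-\delta$ agrees on all feasible solutions with a scalar multiple of $s(A_i)-1$. This just says that the tight solutions lie on only one hyperplane of the affine hull of the feasible set.

Each $s_a$ can be raised by 2 on its own, so passing the test forces $\alpha$ to be constant on $A_i$. To show that (1) does *not* define a facet, it therefore suffices to find an equation (3) with $\alpha$ not constant on $A_i$.

## 3 Facet Defining Conditions

### 3.1 Integer Flows

Call $G-i$ *connected* if it is connected when arc directions are ignored. Every component of $G-i$ contains a neighbor of $i$. Thus $G-i$ is connected under the clique condition of [3], and also under the directed path condition in the closing remark of [3]. The following theorem covers both.

**Theorem 1** *Let $G$ be strongly connected and let node $i$ have odd net demand. In the integer model, inequality (1) defines a facet if and only if $G-i$ is connected.*

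**Proof.** Summing directed cycles, one through each arc, gives an integer circulation $h$ that is positive on every arc. Adding $2h$ to every $f^k$, with $s$ unchanged, preserves flow balance and all parities. By repeating this operation, which we call *padding*, we can make all flow values as large as we wish.

*Tight Solutions.* Suppose $G-i$ is connected. We claim that for each $a\in A_i$, some tight solution has $s_a=1$.

Start with any feasible flows. Each other arc $b\in A_i$ lies with $a$ on an undirected cycle whose remaining arcs, if any, are in $G-i$. If the total flow on $b$ is odd, push one unit of $f^1$ around this cycle, adding 1 on forward arcs and subtracting 1 on backward arcs. Within $A_i$, this changes the parity of $a$ and $b$ only. Once every such $b$ is even, $a$ is odd, since the total flow on $A_i$ is odd. Pad to restore nonnegativity, and choose $s\in\{0,1\}^A$ to satisfy (2). This proves the claim.

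*Facet Definition.* Let (3) hold for all tight solutions.

(a) *$\alpha_a=0$ for $a\notin A_i$.* Adding 2 to $s_a$ keeps a tight solution tight.

(b) *$\gamma f$ has the same value $\mu$ on all feasible solutions.* Let $f'$ and $f''$ be the flows of any two feasible solutions. Pad a tight solution $(f,s)$ until $f\ge2f''$. Then
$$(f+2f'-2f'',\ s)$$
is also a tight solution, because $f'-f''$ is a circulation for each pup and no parity changes. Comparing the two tight solutions in (3) gives $\gamma f'=\gamma f''$.

(c) *$\alpha_a=\delta-\mu$ for $a\in A_i$.* Substitute into (3) a tight solution with $s_a=1$.

Hence $\alpha s+\gamma f-\delta=(\delta-\mu)(s(A_i)-1)$ on all feasible solutions, and (1) defines a facet.

*Necessity.* Suppose $G-i$ has several components. Net demands sum to zero, so some component has odd total net demand. The arcs entering or leaving it form a proper subset $B$ of $A_i$, and $s(B)\ge1$ by the parity argument of Proposition 1. For any $a\in A_i\setminus B$, all tight solutions therefore satisfy $s_a=0$. In this equation, $\alpha$ is not constant on $A_i$. □

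### 3.2 Binary Flows

Padding is unavailable in the binary model, and the clique condition alone no longer suffices.

**Example 1** *Take two nodes, the arcs $(1,2)$ and $(2,1)$, and one pup from node 1 to node 2. Let $i=1$. All the hypotheses of [3, Theorem 6] hold. Binary flows must have $f_{12}=1$ and $f_{21}=0$, so the convex hull is the two-dimensional quadrant $z_{12}\ge1$, $z_{21}\ge0$. Inequality (1) reads $z_{12}+z_{21}\ge1$. It is tight only at the vertex, so it does not define a facet.*

The next theorem shows that such failures occur only when there are very few pups or when $i$ has a single neighbor.

**Theorem 2** *Let $G$ be strongly connected and let node $i$ have odd net demand. Suppose that $i$ and its neighbors form a clique, with arcs in both directions between every two of its nodes. In the binary model, inequality (1) defines a facet if and only if either*

1. *$i$ has at least two neighbors and $K\ge3$, or*
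2. *$i$ has exactly one neighbor and at least two pups have neither origin nor destination at $i$.*

The proof is in Appendix A.

## 4 Conclusions

In spare capacity variables, the odd flow inequality says that a nonnegative odd number is at least 1. For integer flows on a strongly connected network, its facet property rests on two observations. Connectivity of $G-i$ lets us place the one spare unit on any arc at $i$, and doubled circulations let us vary the flows while keeping all spare capacities fixed.

For binary flows, the answer also depends on the pups, and Theorem 2 gives it under the clique condition. We have not determined the corresponding condition for binary flows on general networks.

## References

[1] Alper Atamtürk. On capacitated network design cut-set polyhedra. *Mathematical Programming*, 92:425–437, 2002.

[2] Alper Atamtürk and Oktay Günlük. Multi-commodity multi-facility network design. arXiv:1707.03810, 2017.

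[3] John M. Bossert and Thomas L. Magnanti. Pup Matching: model formulations and solution approaches. Working Paper OR 366-03, Operations Research Center, Massachusetts Institute of Technology, February 2003.

[4] Sunil Chopra, Itzhak Gilboa, and S. Trilochan Sastry. Source sink flows with capacity installation in batches. *Discrete Applied Mathematics*, 85(3):165–192, 1998.

[5] Jack Edmonds and Ellis L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5:88–124, 1973.

[6] Martin Grötschel and Zaw Win. A cutting plane algorithm for the windy postman problem. *Mathematical Programming*, 55(3):339–358, 1992.

[7] George L. Nemhauser and Laurence A. Wolsey. *Integer and Combinatorial Optimization.* Wiley, 1988.

[8] Christian Raack, Arie M. C. A. Koster, Sebastian Orlowski, and Roland Wessäly. On cut-based inequalities for capacitated network design polyhedra. *Networks*, 57(2):141–156, 2011.

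## A Facet Proof for Binary Flows

In this appendix, flows are binary and the clique hypothesis of Theorem 2 holds. We write $\oplus$ for symmetric difference, and we call an arc of $A_i$ an *out-arc* or an *in-arc* according as it leaves or enters $i$.

The *excess* of a set $S\subseteq A_i$ is its number of out-arcs minus its number of in-arcs. The set $A_i$ itself has excess 0. The *trace* of a flow is the set of arcs of $A_i$ that it uses. A pup has *type* $1$ if it starts at $i$, type $-1$ if it ends at $i$, and type $0$ otherwise. By flow balance, the excess of its trace equals its type.

Since the net demand is odd, exactly one of the types $1$ and $-1$ occurs an odd number of times. Reversing all arcs and exchanging origins with destinations if necessary, we may assume that this is type 1 and that pup 1 has this type. Each nonzero type then occurs an even number of times among pups $2,\dots,K$.

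The *pattern* of a choice of flows for pups $2,\dots,K$ is the symmetric difference of their traces. By (2), flows with pattern $S$ belong to a tight solution with its spare unit on $a\in A_i$ exactly when

$$
\text{pup 1 has trace } S\oplus\{a\}. \tag{4}
$$

Call $S$ *admissible* if its excess is 0 or 2. Equivalently, $S\oplus\{a\}$ has excess 1 for some $a\in A_i$. Unless $S=A_i$, this arc $a$ can be chosen to be an out-arc.

**Lemma 1**

(i) *A pup of type $\pm1$ has a flow with any prescribed trace whose excess equals its type. A pup of type 0 has a simple origin-destination path avoiding $i$.*

(ii) *If $K\ge3$, every admissible set $S\ne A_i$ is a pattern.*

**Proof.** (i) For type 0, take a simple path and replace any segment $j\to i\to l$ by the clique arc $(j,l)$.

The other two types are symmetric, so consider type 1. Let the prescribed trace consist of arcs from $i$ to a set $Y$ and from a set $X$ to $i$, where $|Y|=|X|+1$. On a simple path from $i$ to the destination, let $v$ be the last neighbor of $i$, and let $R$ be the part of the path from $v$ onward. Match the nodes of $Y$ bijectively with the entries of the list formed by $X$ and one additional entry $v$. Use the clique arc from each $y\in Y$ to its match, unless the two coincide. These arcs have distinct tails and lie in neither $R$ nor $A_i$. Together with $R$ and the prescribed trace, they form the required binary flow.

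(ii) Two of the pups $2,\dots,K$ have the same type, because each nonzero type occurs an even number of times and $K\ge3$. Make the traces of the others cancel, by routing those of type 0 away from $i$ and giving the rest equal traces in pairs. It remains to give the two chosen pups traces with symmetric difference $S$.

If their type is 1, use the traces $\{c\}$ and $S\oplus\{c\}$, where $c$ is an out-arc for which $S\oplus\{c\}$ has excess 1. If their type is $-1$, use the complements of these two sets in $A_i$.

If their type is 0, start both on simple paths avoiding $i$. Since $|S|$ is even, an even number of neighbors of $i$ meet exactly one arc of $S$. Split these neighbors into pairs. For each pair, the first path omits one of the two arcs joining the pair, say $(j,l)$. Add the triangle $i\to j\to l\to i$ to the first pup's flow. These triangles are arc-disjoint, so the flow stays binary. If $T$ is its trace, every neighbor of $i$ meets zero or two arcs of $T\oplus S$. Thus $T\oplus S$ is a union of two-arc cycles through $i$, which we add to the second pup's flow. □

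**Proof of Theorem 2.**

*Facet Definition.* Assume condition 1 or 2, so that $K\ge3$. Tight solutions exist by Lemma 1 and (4). Let (3) hold for all of them, and write $\gamma f=\sum_k\gamma^kf^k$.

(a) *$\alpha_a=0$ for $a\notin A_i$.* As before, add 2 to $s_a$.

(b) *$\alpha$ is constant on $A_i$.* It suffices to show that $\alpha_a=\alpha_b$ for every in-arc $a$ and out-arc $b$.

Under condition 1, choose an out-arc $c\ne b$, and flows $g,g'$ of pup 1 with traces $\{c\}$ and $\{a,b,c\}$. Combine each of $g,g'$ with fixed flows of pattern $\{a,c\}$, and then with fixed flows of pattern $\{b,c\}$. Both patterns exist by Lemma 1, since $|A_i|\ge4$. By (4), we obtain
$$
\gamma^1g+\alpha_a=\gamma^1g'+\alpha_b,\qquad \gamma^1g+\alpha_b=\gamma^1g'+\alpha_a.
$$
Hence $\alpha_a=\alpha_b$.

Under condition 2, $A_i=\{a,b\}$. Take a tight solution in which all pups of type 0 avoid $i$. Its pattern is empty and its spare unit is on $b$. Choose two pups of type 0. Adding the cycle $\{a,b\}$ to either pup moves the spare unit to $a$, while adding it to both leaves the unit on $b$. Each single addition therefore changes $\gamma f$ by $\alpha_b-\alpha_a$, and the two changes sum to zero. Again $\alpha_a=\alpha_b$.

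By (a) and (b), $\gamma f$ is constant on the tight solutions.

(c) *$\gamma^1f^1$ is constant on all flows of pup 1.* Suppose that the traces of two flows each differ in one arc from the same set $S\ne A_i$. Then $S$ is admissible, and combining both flows with fixed flows of pattern $S$ shows that they have the same value under $\gamma^1$.

Taking $S=\emptyset$ shows that all flows with a one-arc trace have the same value. A larger trace $T$ contains an in-arc $a$ and an out-arc $b$. Taking $S=T\setminus\{a\}$ shows that a flow with trace $T$ has the same value as one with trace $T\setminus\{a,b\}$, which exists by Lemma 1. Induction on $|T|$ proves the claim.

(d) *$\gamma^kf^k$ is constant on all flows of pup $k$, for each $k\ge2$.* Any flows with an admissible pattern extend to a tight solution, by Lemma 1(i) and (4). By (c), they therefore all have the same value of $\sum_{k\ge2}\gamma^kf^k$.

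Fix an out-arc $c$. Give pups $2,\dots,K$ flows with trace $\emptyset$, $\{c\}$, or $A_i\setminus\{c\}$, according as their type is $0$, $1$, or $-1$. The pattern is empty. Now replace the flow of pup $k$ by an arbitrary flow, with trace $T$. In the three cases, the pattern becomes, respectively,
$$
T,\qquad T\oplus\{c\},\qquad (A_i\setminus T)\oplus\{c\}.
$$
The first has excess 0, and each of the others differs in one arc from a set of excess 1. The new pattern is thus admissible, so the replacement does not change $\gamma^kf^k$.

By (c) and (d), $\gamma f$ is constant on all feasible solutions. Let $\lambda$ be the common value of $\alpha$ on $A_i$. Evaluating (3) at one tight solution gives $\alpha s+\gamma f-\delta=\lambda(s(A_i)-1)$ on all feasible solutions, so (1) defines a facet.

*Necessity.* Suppose neither condition holds. Then either $K\le2$, or $i$ has one neighbor and at most one pup has type 0. In the first case, pup 1 is the only pup of nonzero type. In the second, a nonzero type determines the trace, so these traces cancel among pups $2,\dots,K$. In both cases at most one pup has type 0. Let $f^0$ be its flow, or let $f^0=0$ if there is no such pup. The pattern is always the trace of $f^0$, which has excess 0.

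In a tight solution, (4) shows that the trace of pup 1 arises from this pattern by adding an out-arc or deleting an in-arc, and that arc carries the spare unit. Consequently, for any fixed out-arc $b$, every tight solution satisfies
$$
s_b=f^1_b-f^0_b.
$$
In this equation, $\alpha$ is not constant on $A_i$. Hence (1) does not define a facet. □
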